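\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Awasthi--Sheffet\\ Spectral-Norm Bounds for Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpening a theorem of Kumar and Kannan~\cite{KK10}, Awasthi and
Sheffet~\cite{AS12} analyzed a three-part spectral algorithm under a
deterministic \emph{center separation} condition. The algorithm nearly matches
the $k$-means cost of the target clustering. If an $\epsilon$-fraction of the
points violate a \emph{proximity condition}, it errs on at most an
$(\epsilon+O(1/c^4))$-fraction, where $c$ is the separation constant. If no
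point violates the condition, it recovers the target exactly.

We give a short, self-contained proof of these guarantees, for the same algorithm
and under the same conditions. Instead of counting errors for each pair of
clusters, we measure all errors together in Frobenius norm. One inequality for
assigning points and one for averaging them then handle both the refinement step
and the convergence of Lloyd's method, whose proof was omitted in~\cite{AS12}.
Several bounds come out stronger. We also state a hypothesis that~\cite{AS12}
uses implicitly to bound the error of the intermediate centers, and show that it
is necessary for that bound and for none of the others.
\end{abstract}

\section{Introduction}

A standard way to learn a mixture with well separated means is to project the
sample onto its top singular vectors and cluster the
result~\cite{McS01,VW02,AM05}. Kumar and Kannan~\cite{KK10} found a
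deterministic property of the sample that explains why this works. Awasthi and
Sheffet~\cite{AS12} weakened the property by polynomial factors in the number of
clusters $k$, and their theorem has since been used in other
settings~\cite{ACCV21,DLS21}.

The better dependence on $k$ comes with some bookkeeping. The proof bounds the
number of points that move between each pair of clusters, and each bound must be
strong enough to survive a sum over $k$ clusters. For the last step, the
convergence of Lloyd's method, the reader is referred to the argument
of~\cite{KK10}. In this paper we remove the bookkeeping and prove the last step
in a few lines.

The data are the rows $A_1,\dots,A_n$ of an $n\times d$ matrix $A$. The target
is a partition of $[n]$ into $k\ge2$ clusters $T_1,\dots,T_k$, with sizes $n_r$
and means $\mu_r$. Let $C$ be the matrix with $C_i=\mu_r$ for $i\in T_r$; we
exclude the trivial case $A=C$. For $r\ne s$ write
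\[
D_{rs}=\|\mu_r-\mu_s\|,\qquad g_{rs}=\frac1{\sqrt{n_r}}+\frac1{\sqrt{n_s}}.
\]
Throughout, we assume \emph{center separation}: for some $c\ge100$,
\begin{equation}\label{eq:sep}
D_{rs}\ \ge\ c\,\kappa\, g_{rs}\qquad\text{for all } r\neq s,
\end{equation}
where $\kappa$ is either $\sqrt k\,\|A-C\|$ or $\|A-C\|_F$. As in~\cite{AS12},
Part~I of the algorithm is analyzed for both values, so one may take the smaller,
and Parts~II and~III are analyzed for $\kappa=\sqrt k\,\|A-C\|$.

\begin{definition*}[Proximity condition~\cite{KK10,AS12}]
A point $i\in T_s$ is \emph{$\gamma$-good} if for every $r\ne s$ the projection
$\bar A_i$ of $A_i$ onto the line through $\mu_r$ and $\mu_s$ satisfies
$\|\bar A_i-\mu_r\|-\|\bar A_i-\mu_s\|\ge\gamma\, g_{rs}\|A-C\|$. Otherwise it
is \emph{$\gamma$-bad}.
\end{definition*}

In particular, a point is $0$-good exactly when no target center is closer to it
than its own.

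\subsection{Our Contribution}

\paragraph{Our proof.}
We reprove Theorems 3.1, 3.2, 4.1 and 4.8 and Corollary 4.7 of~\cite{AS12},
which together form the main result of that paper. The hardest part of the
original proof replaces the computed centers by the projected true means, which
are $\sqrt k$ times more accurate, and then counts errors in a separate
four-dimensional subspace for each pair of clusters. We need neither step. The
computed centers are already accurate enough \emph{in total}, and total error is
all that our two lemmas use. The only outside result we rely on is the
optimality of the truncated SVD.

\paragraph{An implicit hypothesis.}
Theorem 4.1 of~\cite{AS12}, on the accuracy of the centers from Part~II, is
proved under the unstated assumption that every point is $0$-good. (The proof of
Lemma~4.5 there uses $\|A_i-\mu_s\|\le\|A_i-\mu_r\|$ for $i\in T_s$.) This holds,
for instance, when the target is an optimal $k$-means clustering. We make the
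assumption explicit, and Appendix~\ref{app:example} shows that the theorem is
false without it. The other four results are proved with no added hypothesis.

\subsection{Notations and Preliminaries}

Let $E=A-C$. The algorithm and the conditions are invariant under scaling, so
\textbf{we normalize $\|E\|=1$}. Let $V$ be the span of the top $k$ right
singular vectors of $A$ (all of $\mathbb{R}^d$ if $d\le k$), and let $\hat A$ be
the projection of the rows of $A$ onto $V$. Among matrices $M$ of rank at most
$k$, the matrix $\hat A$ minimizes both $\|A-M\|$ and
$\|A-M\|_F$~\cite{GVL96,KV09}. We write $\mu(X)$ for the mean of the rows
indexed by $X$.

Let $\zeta=(\zeta_1,\dots,\zeta_k)$ be a tuple of centers and
$\X=(X_1,\dots,X_k)$ a family of disjoint subsets of $[n]$. A point
$i\in T_s\cap X_r$ with $r\ne s$ is \emph{misclassified}. We measure errors by
\[
\Phi(\zeta)=\Big(\sum_r n_r\|\zeta_r-\mu_r\|^2\Big)^{1/2},\quad
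L(\X)=\Big(\sum_r\sum_{i\in X_r}\|C_i-\mu_r\|^2\Big)^{1/2},\quad
\rho(\X)=\sum_r\frac{|X_r\triangle T_r|}{n_r}.
\]
A misclassified point contributes $D_{rs}^2$ to $L^2$ and $1/n_r+1/n_s$ to
$\rho$. So at most $n\rho$ points are misclassified.

\paragraph{Basic Facts.}
The definition of $\Phi$ gives
\begin{equation}\label{eq:pair}
\|\zeta_r-\mu_r\|+\|\zeta_s-\mu_s\|\le\Phi(\zeta)\,g_{rs}.
\end{equation}
Center separation gives
\begin{equation}\label{eq:rho}
\frac1{n_r}+\frac1{n_s}\le\frac{D_{rs}^2}{c^2\kappa^2},
\qquad\text{and hence}\qquad
\rho(\X)\le\frac{L(\X)^2}{c^2\kappa^2}\quad\text{if $\X$ is a partition.}
\end{equation}
Since $\|Ev\|\le\|v\|$, any vectors $v_1,\dots,v_k$ satisfy
\begin{equation}\label{eq:q}
\sum_i q_i^2\le\sum_j n_j\|v_j\|^2,
\qquad\text{where}\quad q_i=\Big(\sum_j n_j\ip{E_i}{v_j}^2\Big)^{1/2}.
\end{equation}
The last fact is a summed form of standard
estimates~\cite{McS01,AM05,KV09}. It is proved in Appendix~\ref{app:basic}.

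\begin{fact}\label{fact:init}
We have $\|\hat A-C\|_F^2\le2\kappa^2$. The centers $\nu_1,\dots,\nu_k\in V$ of
any $10$-approximate $k$-means solution for $\hat A$ can be indexed so that
$\Phi(\nu)\le5\kappa$.
\end{fact}

We fix this indexing. By \eqref{eq:sep} and \eqref{eq:pair}, and by Pythagoras,
\begin{align}
\|\nu_r-\mu_r\|+\|\nu_s-\mu_s\|&\le\tfrac5c D_{rs},\label{eq:nu}\\
\|A_i-\nu_r\|^2-\|A_i-\nu_s\|^2&=\|\hat A_i-\nu_r\|^2-\|\hat A_i-\nu_s\|^2.
\label{eq:pyth}
\end{align}

\subsection{Formal Description of the Algorithm and the Theorems}

The algorithm is that of~\cite{AS12}. Ties between nearest centers are broken
arbitrarily.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Part I.} Compute $\hat A$ and a $10$-approximate $k$-means solution
$\nu_1,\dots,\nu_k\in V$ for its rows. Let $\mathcal Z=(Z_r)$ assign each
$\hat A_i$ to its nearest $\nu_r$.

\medskip
\textbf{Part II.} Let
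$S_r=\{i:\|\hat A_i-\nu_r\|\le\frac13\|\hat A_i-\nu_s\|\text{ for all }s\ne r\}$
and $\theta_r=\mu(S_r)$.

\medskip
\textbf{Part III.} Starting from $\theta$, repeat Lloyd steps: assign each $A_i$
to its nearest center, then move each center to the mean of its points.
\end{minipage}}
\end{center}

The $\nu_r$ are distinct by \eqref{eq:nu}, so $\mathcal S=(S_r)$ is a disjoint
family. Let $\Theta$ be the first partition formed in Part~III. With the factor
$\|A-C\|$ restored, the guarantees are as follows.

\begin{itemize}
\item \textbf{Part I} changes each target cluster by an $O(1/c^2)$-fraction of
its size (Theorem~\ref{thm:count}), and its cost is at most
$(1+O(1/c))\|A-C\|_F^2$ (Theorem~\ref{thm:cost}).

\item If all points are $0$-good, \textbf{Part II} gives
$\sum_r n_r\|\theta_r-\mu_r\|^2=O(1/c^2)\|A-C\|^2$ (Theorem~\ref{thm:centers}).
In~\cite{AS12} this bound is stated for each term separately.

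\item If $\epsilon n$ points are $\gamma$-bad, then $\Theta$ misclassifies at
most $(\epsilon+O(\gamma^{-2}c^{-4}))n$ points. For $\gamma<c\sqrt k$ we have
$\epsilon\le\frac4k(c-\gamma/\sqrt k)^{-2}$, which gains a factor of $k$
over~\cite{AS12} (Corollary~\ref{cor:prox}).

\item If all points are $1$-good, or just $(100/c)$-good, \textbf{Part III}
reaches the target in $O(\log n/\log k)$ steps (Theorem~\ref{thm:lloyd}).
\end{itemize}

\subsection{Organization and Proofs Overview}

\paragraph{Organization.}
Section~\ref{sec:related} credits earlier work. Section~\ref{sec:one} treats
Part~I, Section~\ref{sec:two} treats Parts~II and~III, and
Section~\ref{sec:open} poses a question.

\paragraph{Proof outline for Section~\ref{sec:one}.}
If Part~I or Part~II does not put a point in its own cluster, then its
projection is far from its own center. One sum against $\|\hat A-C\|_F^2$ bounds
the errors of both parts.

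\paragraph{Proof outline for Section~\ref{sec:two}.}
Up to constants, the two lemmas say
\[
\Phi_{\rm new}\lesssim\sqrt\rho\,(1+L)\qquad\text{and}\qquad
L\lesssim\Phi_{\rm old}/\gamma,
\]
where $\gamma$ is the margin that a point must cross to be misclassified. In
Part~II the factor $\frac13$ supplies a margin $\gamma\gtrsim\sqrt k$. This
cancels $\Phi(\nu)\lesssim\sqrt k$, so $L\lesssim1$ and
$\Phi(\theta)\lesssim1/c$. In Part~III the proximity condition supplies the
margin, and the same two inequalities make $\Phi$ decrease geometrically.

\section{Related Work}\label{sec:related}

The algorithm and the statements we reprove are due to Awasthi and
Sheffet~\cite{AS12}, and Section~\ref{sec:one} condenses their triangle and
Markov arguments. The plan of alternating between errors of centers and errors
of assignments is that of Kumar and Kannan~\cite{KK10}. The later uses of the
theorem that we know of either quote it~\cite{DLS21} or follow the original
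proof~\cite{ACCV21}. Li et al.~\cite{LLLSW20} prove exact recovery under a
related proximity condition, but for a semidefinite relaxation.

The closest technique is in the analyses of Lloyd's method for random mixtures
by Lu and Zhou~\cite{LZ16} and by Gao and Zhang~\cite{GZ22}. Our $L^2$ is the
loss function of~\cite{GZ22}. Lemma~\ref{lem:main} borrows their idea of
splitting the effect of moving the centers into a term linear in the noise,
which is controlled in $\ell_2$ over all points, and a remainder. Their
clustering theorems are probabilistic and depend on the smallest cluster size,
whereas \eqref{eq:sep} is deterministic and varies with the pair. The quantity
$\Phi^2$ is the centroidal distance of Tang and Monteleoni~\cite{TM17}, who
measure separation by the $k$-means cost rather than the spectral norm. What we
add is a form of these estimates that loses nothing in $k$ or in the cluster
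sizes, its use for Part~II, and the count in Lemma~\ref{lem:gs}.

\section{Part I of the Algorithm}\label{sec:one}

We bound the errors of $\mathcal Z$ and of $\mathcal S$ together.

\begin{theorem}\label{thm:count}
For $\X\in\{\mathcal Z,\mathcal S\}$ we have $L(\X)^2\le50\kappa^2$ and
$\rho(\X)\le50/c^2$. In particular, $|Z_r\triangle T_r|\le50n_r/c^2$ for every
$r$, and $\mathcal Z$ misclassifies at most $50n_{(2)}/c^2$ points, where
$n_{(2)}$ is the second largest cluster size.
\end{theorem}

\begin{proof}
Let $i\in T_s\setminus X_s$ and $h_i=\|\hat A_i-\mu_s\|$. Some $r\ne s$
satisfies $\|\hat A_i-\nu_r\|\le3\|\hat A_i-\nu_s\|$: take the $r$ with
$i\in X_r$ if there is one, and otherwise an $r$ that witnesses $i\notin S_s$.
By \eqref{eq:nu},
\[
D_{rs}\le h_i+\|\hat A_i-\nu_r\|+\|\nu_r-\mu_r\|
\le4h_i+3\|\nu_s-\mu_s\|+\|\nu_r-\mu_r\|\le4h_i+\tfrac15D_{rs},
\]
so $D_{rs}\le5h_i$. Thus $i$ contributes at most $25h_i^2$ to $L^2$ and, by
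\eqref{eq:rho}, at most $25h_i^2/(c\kappa)^2$ to $\rho$. Other points contribute
nothing, and $\sum_ih_i^2\le2\kappa^2$ by Fact~\ref{fact:init}. For the last
claim, each misclassified point contributes at least $1/n_{(2)}$ to $\rho$.
\end{proof}

\begin{theorem}\label{thm:cost}
The partition $\mathcal Z$ has $k$-means cost at most
$\big(\frac{c+5}{c-5}\big)^2\|A-C\|_F^2$.
\end{theorem}

\begin{proof}
The cost is at most $\sum_r\sum_{i\in Z_r}\|A_i-\mu_r\|^2$. For a misclassified
$i\in T_s\cap Z_r$, put $a=\|A_i-\mu_r\|$ and $b=\|A_i-\mu_s\|$. By
\eqref{eq:pyth} we have $\|A_i-\nu_r\|\le\|A_i-\nu_s\|$, so \eqref{eq:nu} gives
$a-b\le\frac5cD_{rs}\le\frac5c(a+b)$. Hence $a\le\frac{c+5}{c-5}\,b$.
\end{proof}

\section{Part II of the Algorithm}\label{sec:two}

From here on $\kappa=\sqrt k$.

\begin{theorem}\label{thm:centers}
The centers of Part~II satisfy $\Phi(\theta)\le110\sqrt k/c$. If all points are
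$0$-good, then $\Phi(\theta)\le22/c$, and so
$\|\theta_r-\mu_r\|\le22/(c\sqrt{n_r})$ for every $r$.
\end{theorem}

The theorem follows from two lemmas, one for each half of a Lloyd step.

\begin{lemma}[Averaging]\label{lem:avg}
If $\rho(\X)\le\frac12$, then the centers $\zeta_r=\mu(X_r)$ satisfy
$\Phi(\zeta)\le2\sqrt{\rho(\X)}\,(1+L(\X))$.
\end{lemma}

\begin{lemma}[Assigning]\label{lem:main}
Let $\gamma>0$ and $\Phi(\zeta)\le\min\{\gamma/4,\,c\kappa\}$. Suppose that every
misclassified point $i\in T_s\cap X_r$ satisfies
\begin{equation}\label{eq:margin}
\big(\|A_i-\mu_r\|^2-\|A_i-\mu_s\|^2\big)
+\big(\|A_i-\zeta_s\|^2-\|A_i-\zeta_r\|^2\big)\ \ge\ \gamma\,g_{rs}D_{rs}.
\end{equation}
Then $L(\X)\le4\Phi(\zeta)/\gamma$.
\end{lemma}

The first bracket in \eqref{eq:margin} is the margin by which the true centers
prefer the right label. The second is the margin by which $\zeta$ prefers the
wrong one.

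\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The rows of $E$ sum to zero over $T_r$, so
\[
|X_r|\,(\zeta_r-\mu_r)=(\mathbf 1_{X_r}-\mathbf 1_{T_r})^{T}E
+\sum_{i\in X_r\setminus T_r}(C_i-\mu_r).
\]
The first term has norm at most $|X_r\triangle T_r|^{1/2}$. By Cauchy--Schwarz,
the second has norm at most $|X_r\triangle T_r|^{1/2}L(\X)$. Since
$|X_r|\ge n_r/2$, we get
$n_r\|\zeta_r-\mu_r\|^2\le4(1+L(\X))^2\,|X_r\triangle T_r|/n_r$. Sum over $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $v_j=\zeta_j-\mu_j$ and define $q_i$ as in \eqref{eq:q}. The left side of
\eqref{eq:margin} equals
\[
2\ip{E_i}{v_r-v_s}+2\ip{\mu_s-\mu_r}{v_r}+\|v_s\|^2-\|v_r\|^2 .
\]
The first term is at most $2g_{rs}q_i$, because
$|\ip{E_i}{v_j}|\le q_i/\sqrt{n_j}$. By \eqref{eq:pair} and \eqref{eq:sep} we
have $\|v_s\|\le D_{rs}$, so the other terms add up to at most
$2D_{rs}(\|v_r\|+\|v_s\|)\le\frac\gamma2\,g_{rs}D_{rs}$. Hence
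\eqref{eq:margin} forces $D_{rs}\le4q_i/\gamma$. Square, sum over the
misclassified points, and use $\sum_iq_i^2\le\Phi(\zeta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centers}]
Theorem~\ref{thm:count} and Lemma~\ref{lem:avg} give
$\Phi(\theta)\le\frac{2\sqrt{50}}c(1+L(\mathcal S))$ and
$L(\mathcal S)\le\sqrt{50k}$. As $k\ge2$, the first claim follows. For the second
it suffices to show that $L(\mathcal S)\le\frac12$.

We check \eqref{eq:margin} for $\zeta=\nu$ and a misclassified
$i\in T_s\cap S_r$. The first bracket is nonnegative, since $i$ is $0$-good. Put
$a=\|\hat A_i-\nu_r\|$ and $b=\|\hat A_i-\nu_s\|$, so that $b\ge3a$. By
\eqref{eq:pyth}, \eqref{eq:nu} and \eqref{eq:sep}, the second bracket is
\[
b^2-a^2\ \ge\ \tfrac12(a+b)^2\ \ge\ \tfrac12\|\nu_r-\nu_s\|^2
\ \ge\ \tfrac25D_{rs}^2\ \ge\ 40\sqrt k\,g_{rs}D_{rs}.
\]
Since $\Phi(\nu)\le5\sqrt k$, Lemma~\ref{lem:main} with $\gamma=40\sqrt k$ gives
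$L(\mathcal S)\le\frac12$.
\end{proof}

\subsection{The Proximity Condition -- Part III of the Algorithm}

Now the margin comes from the first bracket. If $i\in T_s$ is $\gamma$-good,
that bracket equals
\[
\big(\|\bar A_i-\mu_r\|-\|\bar A_i-\mu_s\|\big)
\big(\|\bar A_i-\mu_r\|+\|\bar A_i-\mu_s\|\big)\ \ge\ \gamma\,g_{rs}D_{rs}.
\]
So \emph{\eqref{eq:margin} holds whenever a $\gamma$-good point is misclassified
by its nearest center in $\zeta$}. To allow for bad points we need one more
count.

\begin{lemma}\label{lem:gs}
Let $\zeta_1,\dots,\zeta_k$ be distinct, let
$u_{rs}=(\zeta_r-\zeta_s)/\|\zeta_r-\zeta_s\|$, and let $\lambda>0$. At most
$n/\lambda^2$ points $i$ satisfy $|\ip{E_i}{u_{rs}}|\ge\lambda g_{rs}$ for some
pair $r\ne s$.
\end{lemma}

\begin{proof}
Order the clusters so that $n_1\ge\dots\ge n_k$. Gram--Schmidt turns
$\zeta_1,\dots,\zeta_k$ into orthogonal vectors $v_1,\dots,v_k$, each of length
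$1$ or $0$. By \eqref{eq:q}, $\sum_iq_i^2\le n$. The unit vector $u_{rs}$ lies in
the span of $v_1,\dots,v_\ell$, where $\ell=\max\{r,s\}$. So each point in
question has $q_i^2\ge n_\ell\ip{E_i}{u_{rs}}^2\ge\lambda^2$.
\end{proof}

\begin{corollary}\label{cor:prox}
Let $\gamma>0$ and suppose that $\epsilon n$ points are $\gamma$-bad. Then
(a)~$\Theta$ misclassifies at most $\big(\epsilon+O(\gamma^{-2}c^{-4})\big)n$
points, and (b)~if $\gamma<c\sqrt k$, then $\epsilon\le4/(c\sqrt k-\gamma)^2$.
\end{corollary}

\begin{proof}
(a) Let $M$ be the number of good points that $\Theta$ misclassifies, and let
$\Phi=\Phi(\theta)$. By Theorem~\ref{thm:centers},
$\Phi\le110\sqrt k/c\le c\sqrt k/9$. It therefore suffices to prove
\[
M\le\Big(\frac{4\Phi}{\gamma}\Big)^2\frac{9n}{c^2k}.
\]
If $\gamma\ge4\Phi$, let $\X$ be $\Theta$ with the bad points returned to their
target clusters. Lemma~\ref{lem:main} gives $L(\X)\le4\Phi/\gamma$, and
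\eqref{eq:rho} gives $M\le n\rho(\X)\le nL(\X)^2/(c^2k)$.

If $\gamma<4\Phi$, use Lemma~\ref{lem:gs} with $\zeta=\theta$. By
\eqref{eq:pair}, $\|\theta_r-\mu_r\|+\|\theta_s-\mu_s\|\le D_{rs}/9$, so these
centers are distinct. A misclassified $i\in T_s\cap\Theta_r$ has
$\ip{A_i-\theta_s}{u_{rs}}\ge\frac12\|\theta_r-\theta_s\|\ge\frac49D_{rs}$, and so
$\ip{E_i}{u_{rs}}\ge\frac13D_{rs}\ge\frac13c\sqrt k\,g_{rs}$. Hence
$M\le9n/(c^2k)$.

(b) Use Lemma~\ref{lem:gs} with $\zeta=\mu$. If $i\in T_s$ is bad, then for some
$r\neq s$ the number $x=\ip{E_i}{u_{rs}}$ satisfies
$\gamma g_{rs}>|D_{rs}-x|-|x|\ge D_{rs}-2|x|$. So
$|x|\ge\frac12(c\sqrt k-\gamma)g_{rs}$.
\end{proof}

\begin{theorem}\label{thm:lloyd}
Suppose that all points are $(100/c)$-good, as is the case when they are
$1$-good. Then after $O(\log n/\log k)$ steps, Part~III reaches the target
partition and the true centers, and stays there.
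\end{theorem}

\begin{proof}
Suppose the current centers have error $\Phi\le25/c$, which holds at the start
by Theorem~\ref{thm:centers}. Let $\X$ be their nearest-center partition.
Lemma~\ref{lem:main} with $\gamma=100/c$ gives $L(\X)\le c\Phi/25\le1$. Then
\eqref{eq:rho} gives $\sqrt{\rho(\X)}\le\Phi/(25\sqrt k)$. By
Lemma~\ref{lem:avg}, the new centers have error at most
$4\sqrt{\rho(\X)}\le\Phi/(6\sqrt k)$. By induction, $\rho(\X)<1/n$ in every step
after the first $O(\log n/\log k)$. In those steps $\X$ is the target partition,
and its means are the $\mu_r$.
\end{proof}

\section{An Open Problem}\label{sec:open}

Lemmas~\ref{lem:avg} and~\ref{lem:main} and inequality \eqref{eq:rho} do not use
the value of $\kappa$. So if all points are $(100/c)$-good, Lloyd's method
converges from any centers with $\Phi\le25/c$, even when \eqref{eq:sep} holds
only with $\kappa=1$. The factor $\sqrt k$ is spent entirely on finding such
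centers. Is there an initialization as simple as Parts~I and~II that finds them
under this weaker separation?

\appendix

\section{Proof of the Basic Fact}\label{app:basic}

The first half is the argument of~\cite[Theorem 1]{AM05}, applied to all
clusters at once. The second half is the usual treatment of approximate
$k$-means, as in~\cite{LR15}.

\begin{proof}[Proof of Fact~\ref{fact:init}]
Let $P$ be the orthogonal projection onto $V$, so $\hat A=AP$. Let $\Pi$ be the
$n\times n$ orthogonal projection that averages within target clusters, so
$C=\Pi A$. Then
\[
\hat A-C=EP-\Pi(A-\hat A).
\]
Both matrices on the right have rank at most $k$. Both are no larger than $E$ in
spectral norm and in Frobenius norm; for the second this is the optimality of
$\hat A$, since $C$ has rank at most $k$. So each has Frobenius norm at most
$\min\{\sqrt k\|E\|,\|E\|_F\}\le\kappa$. Their rows lie in $V$ and $V^\perp$
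respectively, which gives $\|\hat A-C\|_F^2\le2\kappa^2$.

Let $N$ be the matrix whose $i$th row is the computed center nearest to
$\hat A_i$. The target partition costs $\|EP\|_F^2\le\kappa^2$ on $\hat A$, so
$\|N-\hat A\|_F^2\le10\kappa^2$. Let $\zeta_r$ be the computed center nearest to
$\mu_r$. Then
\[
\Phi(\zeta)\le\|N-C\|_F\le(\sqrt{10}+\sqrt2)\,\kappa\le5\kappa.
\]
By \eqref{eq:pair} and \eqref{eq:sep} the $\zeta_r$ are distinct, so they are the
$k$ computed centers in some order.
\end{proof}

\section{The Hypothesis in Theorem~\ref{thm:centers} is Necessary}
\label{app:example}

This example is not used in the proofs above, and we do not normalize it. Fix
integers $c\ge100$ and $k\ge2$, let $m=8c^2k$, and let $e_1,\dots,e_k$ be the
standard basis of $\mathbb R^k$. Put $\mu_k=0$ and $\mu_s=10e_s+e_k$ for $s<k$.
For each $s\le k$, let $T_s$ consist of the two points $\mu_s\pm10e_s$ and $m-2$
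copies of $\mu_s$.

Here $\hat A=A$ and $E^TE=200I$, so both values of $\kappa$ equal $\sqrt{200k}$.
Center separation holds because $c\kappa g_{rs}=10\le D_{rs}$. By
Fact~\ref{fact:init}, $\|\nu_r-\mu_r\|\le25/c\le\frac14$ for every $r$.

The $m-2$ copies of $0$ and the $k-1$ points $\mu_s-10e_s=e_k$ (for $s<k$) are
within $1.25$ of $\nu_k$ and at least $9.75$ from every other $\nu_s$. They lie in
$S_k$. Every other point is at least $9.75$ from $\nu_k$ and within $15.25$ of
some other $\nu_s$, so it does not. Therefore
\[
\|\theta_k-\mu_k\|=\frac{k-1}{m+k-3}\ \ge\ \frac1{18c^2}
=\frac{\sqrt k}{90\,c}\cdot\frac{\|A-C\|}{\sqrt{n_k}} .
\]
So center separation alone does not give the bound
$O(1/c)\|A-C\|/\sqrt{n_k}$, and the first bound of Theorem~\ref{thm:centers} is
tight up to a constant factor.

\end{document}
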